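# Bidding for Display Advertising with Vanishing Budget Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A display campaign on an ad exchange must buy $d$ of $n$ impressions and exhaust a budget $T$, against prices drawn from an *unknown* distribution. For exchanges that reveal the price only to the winner, Ghosh, Rubinstein, Vassilvitskii and Zinkevich gave an agent that meets the quantity approximately and exceeds the budget by at most a constant factor plus an additive term. Later primal-dual methods give errors of order about $\sqrt n$ in closely related problems.

We give an agent that always wins exactly $d$ impressions and misses the budget, in either direction, by $O(\sqrt d)$ on every feasible instance. When the targets are strictly feasible, its *total, unnormalized* error tends to zero for every continuous price distribution. Under a regularity condition we determine the optimal rate. It is $\Theta(1/n)$ when the price density is bounded above and below near the lowest price. Each of the three guarantees has a matching lower bound, which holds even for agents that know the distribution and observe every price.

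**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Display advertising, budget pacing, censored feedback, order statistics, lower bounds

## 1. INTRODUCTION

A display advertising contract specifies how many impressions to buy and how much money to spend. Ghosh et al. [10] introduced the following model of an agent that fulfills such a contract on an exchange.

There are $n$ second price auctions. The highest external bids, or *prices*, $X_1,\dots,X_n$ are i.i.d. with an unknown continuous CDF $\mathcal P$ and mean $\mu$. We scale a known upper bound on prices to one, so $X_j\in[0,1]$. A bid $B$ wins auction $j$ if $X_j\le B$, and the agent then pays $X_j$. The agent must win $d$ impressions, and its total spend $S$ should equal the budget $T=td$. There are two information models:

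- **Fully Observable Exchange.** Every price is announced after its auction.
- **Partially Observable Exchange.** The agent sees only the prices it pays.

The agents of [10] estimate $\mathcal P$ to an accuracy $\epsilon$, which is at best of order $n^{-1/2}$. With full observation they meet both targets to within $O(\epsilon)$ per impression [10, Theorem 9]. With partial observation they approximately meet the quantity, and their expected spend is at most
$$\phi T+(\epsilon^{1/3}+\epsilon^{2/3})n,$$
where $\phi>1$ is a parameter [10, Theorems 13 and 14]. The additive term is at least of order $n^{5/6}$, and underspending is not controlled.

We ask how small $|S-T|$ can be when exactly $d$ impressions must be won. The price of one typical impression might seem to be the limit, since an agent does not choose what it pays. However, a very low bid nearly fixes the price at which it wins. An agent that saves its last few purchases for such bids can use them to make ever finer corrections.

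Section 2 proves lower bounds in the fully observable case. Section 3 gives a single agent for the partially observable case, *Cruise-Then-Land*, that matches them. On the boundary of the feasible region the optimal error is $\Theta(\sqrt d)$. In the interior it tends to zero. For regular distributions its order is that of the mean gap between bid and price, for a bid that wins with probability $1/n$. Section 4 evaluates this rate for several families, including the log-normal family fitted to exchange data in [10].

**Related work:** Agrawal and Devanur [2] reach a convex target set with total error $O(\sqrt n)$ when each round's options are seen before choosing. They treat bandit feedback with finitely many arms in [1]. Balseiro and Gur [5] pace a budget by gradient steps, and Fikioris et al. [9] guarantee a budgeted bidder its share of wins up to $O(\sqrt n)$.

The closest bidding result is that of Feng, Padmanabhan and Wang [8]. With every impression valued at $t$, their algorithm has $O(\sqrt n)$ regret in value won, and its spend exceeds that value by at most $2\sqrt n\log n$. Our first subroutine is a variant of these feedback rules, and our $O(\sqrt d)$ bound is a modest, two-sided sharpening of such guarantees. The main contribution is the vanishing error and its rate.

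For one-sided allocation objectives, bounded or logarithmic regret is known under distributional assumptions [4, 6, 12, 14]. Steering a process with known dynamics to a target at a fixed time is studied in [3, 7]. We know of no earlier guarantee for the present problem with error tending to zero, even for known $\mathcal P$. We borrow two standard ideas: sample order statistics as thresholds, as in secretary algorithms [11], and the last-crossing argument of queueing theory [13].

## 2. FULLY OBSERVABLE EXCHANGE

Let $Q$ be the quantile function of $\mathcal P$ and let $a=Q(0+)$ be the lowest price. Since $\mathcal P$ is continuous, $Q$ is strictly increasing, $\mathcal P(X_j)$ is uniform, and $X_j=Q(\mathcal P(X_j))$ almost surely. For $q\in(0,1]$ define
$$G(q)=\frac1q\int_0^qQ(u)\,du,\qquad s(q)=Q(q)-G(q).$$
The bid $Q(q)$ wins with probability $q$ and pays $G(q)$ per win on average. The function $q\,s(q)=\int_0^q(Q(q)-Q(u))\,du$ is positive and nondecreasing. In particular, $s$ is bounded away from zero on compact subsets of $(0,1]$.

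**DEFINITION 1.** *A problem is **feasible** if $G(d/n)\le t\le\mu$. In asymptotic statements we fix $\mathcal P$, $t$ and $f\in(0,1)$, set $d=\lfloor fn\rfloor$, and let $n\to\infty$. The targets are then **strictly feasible** if $G(f)<t<\mu$.*

Every problem that is "feasible after exploration" in the sense of [10] is feasible.

**DEFINITION 2.** *$\mathcal P$ is **regular** if there are $A,\gamma\ge1$ such that*
$$A^{-1}\le s(q')/s(q)\le A(q'/q)^\gamma\qquad\text{for all }0<q\le q'\le1 .$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\mathcal P,f,t$ and on their subscripts, but never on $n$.

**THEOREM 3.** *Consider any agent, possibly randomized, that knows $\mathcal P$, observes all past prices, and always wins exactly $d$ impressions.*

*(a) If $t=\mu$, then $\mathbb E|S-T|\ge c\sqrt d$ for all $n\ge d\ge1$, with $c$ depending only on $\mathcal P$. If $t=G(f)$, then $\mathbb E|S-T|\ge c\sqrt d$ for large $n$.*

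*(b) For every sequence $\epsilon_n\to0$ there are a continuous $\mathcal P$ and strictly feasible targets such that, for infinitely many $n$, every such agent has $|S-T|\ge\epsilon_n$ almost surely.*

*(c) For all targets, $\mathbb E|S-T|\ge\frac14\inf_{q\ge1/(4n)}s(q)$. If $\mathcal P$ is regular, this is at least $c\,s(1/n)$.*

PROOF. (a) Let $t=\mu$. If the $j$th win has bid $B$ and price $X$, put $V_j=\mathcal P(X)/\mathcal P(B)$. Given the past, the bid and the fact of winning, $V_j$ is uniform. So the $V_j$ are i.i.d. uniform, and $X\le Q(V_j)$. Hence
$$\mathbb E|S-T|\ge\mathbb E\Big(d\mu-\sum_{j\le d}Q(V_j)\Big)^+ .$$
The right side is positive for every $d$, and is of order $\sqrt d$ by the central limit theorem.

Now let $t=G(f)$ and $z=Q(f)$. Any $d$ of the prices sum to at least $dz-\sum_{j\le n}(z-X_j)^+$. This variable has mean $T-(fn-d)(z-t)\ge T-1$, and its summands are nondegenerate. The central limit theorem again gives the claim.

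(b) Take $f=1/2$, $t=1/6$ and $\delta_1=1/2$. Given $\delta_j$, choose $n_j\equiv2\pmod 6$, larger than all earlier choices, with $\epsilon_{n_j}\le\delta_j/6$. Then choose a power of two $\delta_{j+1}\le\delta_j/(12n_j)$. Let the price be $\sum_j\omega_j\delta_j$, where the $\omega_j$ are independent fair bits. This law has no atoms, and $G(1/2)\le2\delta_2<t<1/4\le\mu$.

Every price is within $2\delta_{j+1}$ of the lattice $\delta_j\mathbb Z$. So for $n=n_j$, the spend is within $\delta_j/6$ of this lattice. But $3\nmid d$, so $T=d/6$ is at distance $\delta_j/3$ from it.

(c) Condition on the history before an auction at which one impression is missing, and on the bid $B$. Let $\rho$ be the remaining budget and let $q=\mathcal P(B)$. The agent wins with probability $q$, and the auction's conditional contribution to $\mathbb E|S-T|$ is
$$\int_0^q|Q(u)-\rho|\,du\ \ge\ \int_0^q|Q(u)-Q(q/2)|\,du\ \ge\ \frac q2\,s(q/2).$$
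The first inequality holds because a median minimizes mean absolute deviation. Summing over auctions gives $\mathbb E|S-T|\ge\frac12\mathbb E\,s(\hat q/2)$, where $\hat q$ is the value of $q$ at the last win. Finally, $\hat q\ge\min_j\mathcal P(X_j)$, which is at least $1/(2n)$ with probability at least $1/2$. ∎

## 3. PARTIALLY OBSERVABLE EXCHANGE

Our agent buys all but about $d^{2/3}$ of its impressions with a feedback rule, *Cruise*. This rule wins nearly as fast as an average price of $t$ allows. Its bids are never below $t$, so it observes $\min(X_j,t)$ in every auction. It therefore samples the cheap end of the distribution at no extra cost.

If the targets are strictly feasible, *Cruise* finishes with a constant fraction of the auctions to spare. The second subroutine, *Land*, uses that time. For each remaining impression it prepares a planned price, a low bid and a high bid. It bids low when it is over plan and high otherwise. As the campaign ends, all three numbers move toward the lowest price and the corrections become finer.

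---

**Algorithm** *Cruise-Then-Land*$(n,d,t)$

1. Set $K\leftarrow\lfloor d^{2/3}\rfloor$, $m\leftarrow d-K$ and $n'\leftarrow n-\lfloor Kn/d\rfloor$.
2. Run *Cruise*$(m,n')$. Record $Y_j=\min(X_j,t)$ for $j\le m$.
3. Let $W$ be the number of the first $n'$ auctions not yet held.
4. Run *Land* for at most $\lfloor W/2\rfloor$ auctions.
5. If at most $\sqrt d$ impressions are missing, continue as follows until none is missing or auction $n'$ is over. When $r$ of the first $n'$ auctions remain, bid the $\lceil(n/r)^2\rceil$th smallest $Y_j$, or $t$ if this rank exceeds $m$.
6. If $k>0$ impressions are missing, run *Cruise*$(k,n-n')$ on the last $n-n'$ auctions.

---

**Subroutine** *Cruise*$(k,r)$, which buys $k$ impressions within $r$ auctions

7. If $k=0$, return. Set $\eta\leftarrow1/(2\sqrt k)$ and $v\leftarrow1$. Repeat lines 8–9 until $k$ impressions are won.
8. If every remaining one of the $r$ auctions is needed, bid $1$.
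9. Otherwise bid $B=(1+\eta)t+v$. On a win at price $X$, set $v\leftarrow v+\eta\big((1+\eta)t-X\big)$.

---

**Subroutine** *Land*

10. From $Y_1,\dots,Y_m$ take consecutive disjoint blocks of sizes $m_i=\lfloor m/(2i^2)\rfloor$, for $i=1,\dots,K$. Call block $i$ *usable* if at least $2i+1$ of its entries are below $t$.
11. If block $i$ is usable, sort it as $y_1\le y_2\le\cdots$ and set
$$\ell_i\leftarrow y_{i+1},\qquad h_i\leftarrow y_{2i+1},\qquad \tau_i\leftarrow\frac3{4i}\sum_{j\le i}y_j+\frac1{4i}\sum_{i<j\le2i}y_j .$$
Otherwise set $(\ell_i,h_i,\tau_i)\leftarrow(t,1,t)$.
12. While $k\ge1$ impressions are missing, let $D_k=(\text{total spend so far})+\sum_{i\le k}\tau_i-T$. Bid $\ell_k$ if $D_k>0$, and $h_k$ otherwise.

---

The agent is deterministic and needs no information about $\mathcal P$. It can also be run on a fully observable exchange. We write $\|\cdot\|_p$ for the $L^p$ norm.

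**THEOREM 4.** *Cruise-Then-Land wins exactly $d$ impressions on every price sequence. For every continuous $\mathcal P$ its spend satisfies the following.*

*(a) If the problem is feasible, then $\Pr\big(|S-T|>40u\sqrt d\big)\le8e^{-u}$ for all $u\ge1$.*

*(b) If the targets are strictly feasible, then $\mathbb E|S-T|\to0$.*

*(c) If in addition $\mathcal P$ is regular, then $\|S-T\|_p\le C_p\,s(1/n)$ for every $p\ge1$.*

Each part is optimal in the sense of the corresponding part of Theorem 3. The claim on quantity follows from line 8, since $n'\ge m$ and $n-n'\ge K$. Section 3.1 proves (a). For (b) and (c), Section 3.2 analyzes *Land* without a deadline, and Section 3.3 accounts for the deadline.

Besides Chernoff bounds, we use three classical inequalities.

- *Hoeffding:* for $k$ independent variables in $[0,1]$, all centered partial sums are at most $u\sqrt k$ in absolute value, with probability at least $1-2e^{-2u^2}$.
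- *Ville:* a nonnegative supermartingale satisfies $\Pr(\sup_kM_k\ge x)\le\mathbb EM_0/x$.
- *Marcinkiewicz–Zygmund:* independent centered variables satisfy $\|\sum_iV_i\|_j\le C_j(\sum_i\|V_i\|_j^2)^{1/2}$ for $j\ge2$.

### 3.1 Bounding the Spend in the Worst Case

Assume the problem is feasible, and define $q^*\ge d/n$ by $G(q^*)=t$. Then
$$\mu-t\le1-q^*,\tag{1}$$
because $\mu=q^*t+\int_{q^*}^1Q$.

Call a bid of at least $1$ *sure*. In a phase with at most $k$ wins, the prices paid at sure bids form an initial segment of an i.i.d. sequence with law $\mathcal P$. So for $u\ge1$, Hoeffding's inequality shows that with probability at least $1-2e^{-u}$,
$$\text{for every }j,\text{ every run of }j\text{ consecutive sure bids costs within }2u\sqrt k\text{ of }j\mu.\tag{2}$$

**LEMMA 5.** *Let $1\le k\le r$, $q^*r\ge k-1$ and $u\ge1$. With probability at least $1-3e^{-u}$, Cruise$(k,r)$ spends within $16u\sqrt k$ of $tk$ and uses at most $(k+10u\sqrt k)/q^*$ auctions.*

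PROOF. Let $N$ be the number of wins so far, and let $Z=tN-(\text{spend so far})$. Let $\sigma$ be the number of auctions handled by line 9; these precede all those handled by line 8. Up to time $\sigma$,
$$v=1+\eta(\eta tN+Z).\tag{3}$$

*A supermartingale.* Put $y=(B-X)^+\le B$. A win replaces $v$ by $(1-\eta)v+\eta y$, so $v$ stays positive. Let $\Phi=(1-\eta)^N/v$. Whether an auction is won or lost, it multiplies $\Phi$ by at most
$$\frac v{v+\eta y}\le1-\frac{\eta y}{v+\eta B}.$$
We have $v+\eta B=(1+\eta)(B-t)$. Also, given the past, $\mathbb Ey\ge\int_0^{q^*}(B-Q)=q^*(B-t)$. Hence $\Phi\exp\big(\eta q^*j/(1+\eta)\big)$, taken after $j$ auctions and stopped at $\sigma$, is a supermartingale starting at $1$. With probability at least $1-e^{-u}$, its value at $\sigma$ is at most $e^u$. Assume this and (2).

*Underspending.* By (3) and line 8, the bid is sure whenever $Z>0$. Consider the last time that $Z\le0$. The next auction adds at most $1$ to $Z$. The run of sure bids that follows adds at most $2u\sqrt k$, because $t\le\mu$. So $Z\le3u\sqrt k$ throughout.

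*Duration.* By (3), $\log v_\sigma\le\eta(\eta k+3u\sqrt k)$. Also $-\log(1-\eta)\le\eta+\eta^2$. Taking logarithms in the supermartingale bound gives
$$\frac{q^*\sigma}{1+\eta}\le N_\sigma+\frac u\eta+2\eta k+3u\sqrt k\le N_\sigma+6u\sqrt k .$$
Since $\eta\le1/2$,
$$q^*\sigma\le N_\sigma+10u\sqrt k.\tag{4}$$
Line 8 uses $M=k-N_\sigma$ further auctions, so $q^*(\sigma+M)\le k+10u\sqrt k$.

*Overspending.* As $v_\sigma>0$, (3) gives $-Z_\sigma\le\eta k+1/\eta=2.5\sqrt k$. If $M>0$ then $\sigma=r-M$, so $q^*\sigma-N_\sigma\ge(1-q^*)M-1$. By (1) and (4), $(\mu-t)M\le11u\sqrt k$. By (2), the final overspend is at most $(2.5+11+2)u\sqrt k$. ∎

PROOF OF THEOREM 4(a). We have $q^*n'\ge m$ and $q^*(n-n')\ge K-1$, so Lemma 5 applies to lines 2 and 6. Assume its conclusion for both calls, and assume (2) for line 4 with $k=d$. These fail with total probability at most $8e^{-u}$.

Let $Z$ now be $t$ times the total number of wins, minus the total spend. Blocks with $i>\sqrt d$ are empty, so $|D_k+Z|=|\sum_{i\le k}(\tau_i-t)|\le\sqrt d$.

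While $k>\sqrt d$, *Land* bids $t$ if $D_k>0$ and $1$ otherwise. A win of the first kind lowers $D$ by an amount in $[0,1]$. A win of the second kind raises $D$ by at most $1$, and a run of such wins lowers it by at most $2u\sqrt d$. Thus $|D|\le|D_K|+1+2u\sqrt d$ after each of these wins, and so
$$|Z|\le16u\sqrt d+2\sqrt d+1+2u\sqrt d .$$
Lines 4 and 5 make at most $\sqrt d$ other purchases, each changing $Z$ by at most $1$. Line 6 changes $Z$ by at most $16u\sqrt d$. The total is below $40u\sqrt d$. ∎

### 3.2 Bounding the Spend without a Deadline

From now on the targets are strictly feasible and $n$ is large. Thus $q^*>f$, $t<\mu$, $\mathcal P(t)>0$ and $m\ge cn$.

Extend the price sequence indefinitely. The *patient agent* performs lines 1–3 and then runs *Land* until it has all $d$ impressions. Its final spend is $T+D_0$. *Step $i$* is the period in which it lacks $i$ impressions.

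Let $L_i$ and $H_i$ be the prices it would pay in step $i$ with the bids $\ell_i$ and $h_i$. For the bid it uses, take the actual price. For the other bid, take an auxiliary draw from $\mathcal P$ conditioned to lie below that bid. Define
$$\xi_i=\tau_i-L_i,\qquad\zeta_i=H_i-\tau_i .$$
Then $D_{i-1}=D_i-\xi_i$ if $D_i>0$, and $D_{i-1}=D_i+\zeta_i$ otherwise.

Given all the prices in line 2, the pairs $(L_i,H_i)$ are independent, and the law of the $i$th pair depends only on block $i$. The blocks are fixed disjoint sets of auctions. Hence *the pairs $(\xi_i,\zeta_i)$ are independent*. They may be correlated with $D_K$ and $W$, but our arguments do not need independence from these.

Put $q_i=\min(1,i/m_i)$, with $q_i=1$ if $m_i=0$. This sequence is nondecreasing, and
$$\min(1,2i^3/m)\le q_i\le\min(1,4i^3/m).\tag{5}$$

The next lemma says that both bids correct the error in the right direction, by a constant fraction of their own noise. It needs no regularity.

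**LEMMA 6.** *There are constants $c>0$ and $\beta\ge1$ such that, for all $i\le K$ and $\chi\in\{\xi_i,\zeta_i\}$,*
$$|\chi|\le1,\qquad\mathbb E|\chi|\le\beta\,\mathbb E\chi,\qquad\mathbb E\chi\ge c\,s(q_i/4).$$

PROOF. The first claim is clear. Given that block $i$ is unusable, $\chi$ has mean at least
$$c_0=\min\{t-\mathbb E[X\mid X\le t],\ \mu-t\}>0 .$$
This settles the case $m_i\le2i$.

Otherwise let $z_1<\dots<z_{m_i}$ be the uncensored prices of the block. The block is usable exactly when $z_{2i+1}<t$, and then $y_j=z_j$ for $j\le2i+1$. Write $\mathbb E'$ for expectation restricted to this event. Let $\alpha$ be the mean of $z_1,\dots,z_i$, and let $\alpha+\Delta$ be the mean of $z_{i+1},\dots,z_{2i}$. Then $\alpha\le z_{i+1}\le\alpha+\Delta$. For a usable block, $\tau_i=\alpha+\Delta/4$.

Given $z_{j+1},\dots,z_{m_i}$, the lower $j$ prices are a sorted i.i.d. sample from $\mathcal P$ conditioned to lie below $z_{j+1}$. Taking $j=i$ and $j=2i$ shows that
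$$\begin{gathered}\text{on the usable event, }L_i\text{ has the law of a uniform choice from }z_1,\dots,z_i,\\ \text{and }H_i\text{ has the law of a uniform choice from }z_1,\dots,z_{2i}.\end{gathered}\tag{6}$$
Therefore $\mathbb E'\xi_i=\mathbb E'\zeta_i=\mathbb E'\Delta/4$. Moreover,
$$\mathbb E'|\xi_i|\le\mathbb E'(z_{i+1}-L_i)+\mathbb E'|z_{i+1}-\tau_i|\le2\,\mathbb E'\Delta .$$

Next, $|\zeta_i|\le\frac1{2i}\sum_{j\le2i}|H_i-z_j|+\Delta/4$ on the usable event. Given $z_{2i+1}$, the variable $H_i$ is one more independent draw from the law that generated the lowest $2i$ prices. So the first term has the same $\mathbb E'$-expectation as the average of $|z_j-z_l|$ over distinct $j,l\le2i$. By the triangle inequality, that average is at most $\frac1i\sum_{j\le2i}|z_j-z_{i+1}|=\Delta$. Thus $\mathbb E'|\chi|\le8\,\mathbb E'\chi$ in both cases, and we may take $\beta=\max(8,1/c_0)$.

For the last claim, $\Delta\le1$ gives $\mathbb E\chi\ge\min(1/4,c_0)\,\mathbb E\Delta$. Also
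$$\mathbb E\Delta\ge\mathbb E(z_{i+1}-\alpha)=\mathbb E\,s(U),\qquad U=\mathcal P(z_{i+1})\sim\mathrm{Beta}(i+1,m_i-i).$$
Here $\mathbb E(1/U)=1/q_i$ and $\mathbb EU\le2q_i$. By Markov's inequality, $q_i/4\le U\le8q_i$ with probability at least $1/2$. On that event $s(U)\ge s(q_i/4)/32$, because $q\,s(q)$ is nondecreasing. ∎

Let $w=(1-f/q^*)/2$. Let $\Gamma$ be the event that
$$W\ge wn\qquad\text{and}\qquad|D_K|\le17d^{3/5}<\min\Big(\sum_{i\le K}\xi_i,\ \sum_{i\le K}\zeta_i\Big).$$

**LEMMA 7.** *We have $\Pr(\Gamma^c)\le C\exp(-d^{1/10})$. On $\Gamma$ we have $|D_0|\le\max(R,R')$, where*
$$R=\max_{1\le k\le K}\Big(\zeta_k-\sum_{i<k}\xi_i\Big)^+,\qquad R'=\max_{1\le k\le K}\Big(\xi_k-\sum_{i<k}\zeta_i\Big)^+ .$$

PROOF. Since $n'=n-o(n)$, Lemma 5 with $u=d^{1/10}$ gives the bounds on $W$ and $D_K$. By (5), $q_i=1$ for $i\ge m^{1/3}$. So by Lemma 6 both sums have mean at least $cK$. By Hoeffding's inequality they exceed $17d^{3/5}$, except with probability $Ce^{-cK}$.

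Suppose $\Gamma$ holds and $D_0>0$. Some $k\ge1$ has $D_k\le0$, since otherwise $D_0=D_K-\sum_i\xi_i<0$. For the smallest such $k$,
$$D_0=D_k+\zeta_k-\sum_{i<k}\xi_i\le R .$$
If $D_0<0$, use the smallest $k$ with $D_k>0$ in the same way. ∎

Since $|D_0|\le d$ always, the complement of $\Gamma$ contributes less than any power of $1/n$ to each moment of $D_0$. The next two proofs therefore only bound $R$; the same arguments bound $R'$ after exchanging $\xi$ and $\zeta$. Write $\Sigma_k=\sum_{i\le k}\xi_i$.

**LEMMA 8.** *For every continuous $\mathcal P$, $\mathbb E|D_0|\to0$.*

PROOF. Fix $\epsilon\in(0,t-a)$. Let $\theta=\mathcal P(a+\epsilon)>0$ and $I=\lfloor(\theta m/32)^{1/3}\rfloor$. By (5), $q_I\le\theta/8$. So for $i\le I$, the number of prices in block $i$ below $a+\epsilon$ is binomial with mean at least $8I$. By a Chernoff bound it exceeds $2i$, except with probability $e^{-I}$. In that case $\tau_i,L_i,H_i\in[a,a+\epsilon]$, and so $|\xi_i|,|\zeta_i|\le\epsilon$.

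*Indices $k\le I$.* Put $\lambda=1/(\beta\epsilon)$. We have $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $e^{-x}\le1-x+e^\lambda$ for $|x|\le\lambda$. With Lemma 6 this gives, for $i\le I$,
$$\mathbb Ee^{-\lambda\xi_i}\le1-\lambda\,\mathbb E\xi_i+\lambda^2\epsilon\,\mathbb E|\xi_i|+e^{\lambda-I}\le1+e^{\lambda-I}.$$
For large $n$ we have $(1+e^{\lambda-I})^I\le2$. Ville's inequality then gives $\Pr(\max_{k\le I}(-\Sigma_k)>x)\le2e^{-\lambda x}$. Hence these indices contribute at most $\epsilon+Ie^{-I}+2\beta\epsilon$ to $\mathbb ER$.

*Indices $k>I$.* Put $\lambda_0=1/(2\beta)$. For every $i$, Lemma 6 gives $\mathbb Ee^{-\lambda_0\xi_i}\le1-\lambda_0\mathbb E\xi_i/2\le1$. Ville's inequality, applied to $e^{-\lambda_0\Sigma_k}$ from index $I$ onward, gives
$$\Pr\Big(\max_{I\le k\le K}(1-\Sigma_k)>x\Big)\le\exp\big(\lambda_0(1-x-\mathbb E\Sigma_I/2)\big).$$
For $I/2\le i\le I$ and large $n$, (5) gives $q_i\ge\theta/200$. Hence $\mathbb E\Sigma_I\to\infty$ by Lemma 6. Since $\zeta_k\le1$, integrating over $x>0$ shows that these indices contribute $o(1)$.

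Thus $\limsup_n\mathbb ER\le(1+2\beta)\epsilon$, and $\epsilon$ is arbitrary. ∎

For regular $\mathcal P$ we use two consequences of Definition 2. The first is $s(q)\ge cq^\gamma$. The second is
$$|Q(u)-Q(q)|\le C\,s(q)\big(1+(u/q)^\gamma+\log^+(q/u)\big)\qquad(0<u,q\le1).\tag{7}$$
To prove (7), note that $v\,s(v)\ge\frac v2(Q(v)-Q(v/2))$, so $Q(v)-Q(v/2)\le2s(v)$. Sum this over successive halvings from $\max(u,q)$ down to $\min(u,q)$. If $u<q$, each term is at most $2As(q)$. If $u>q$, the terms are at most $2As(q)(v/q)^\gamma$, and these bounds form a geometric series.

**LEMMA 9.** *If $\mathcal P$ is regular, then $\|D_0\|_p\le C_p\,s(1/n)$ for every $p\ge1$.*

PROOF. Write $s_i=s(q_i)$. We first show that, for every $p\ge 1$,
$$\|\xi_i\|_p+\|\zeta_i\|_p\le C_ps_i.\tag{8}$$
If $m_i\le2i$, then $q_i\ge1/2$ and this is trivial. Otherwise use the notation of Lemma 6 and put $V=\mathcal P(z_{2i+1})$. For each integer $j\ge1$,
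$$\mathbb EV^j=\prod_{l=1}^j\frac{2i+l}{m_i+l}\le(2+j)^jq_i^j .$$
An unusable block has $V\ge\mathcal P(t)$, an event of probability at most $C_jq_i^j$. Taking $j\ge\gamma p$ makes this at most $C_ps_i^p$.

Let $z$ be a uniform choice from $z_1,\dots,z_{2i}$. Then $\mathcal P(z)\le V$. Also $\Pr(\mathcal P(z)\le xq_i)\le m_ixq_i/(2i)\le x$ for all $x>0$. So (7) gives $\|z-Q(q_i)\|_p\le C_ps_i$. By (6) and Jensen's inequality, each of
$$\mathbb E'|L_i-Q(q_i)|^p,\qquad\mathbb E'|H_i-Q(q_i)|^p,\qquad\mathbb E'|\tau_i-Q(q_i)|^p$$
is at most $2\,\mathbb E|z-Q(q_i)|^p$. This proves (8).

Now let $k\ge2$. For $k/2\le i<k$, (5) gives $q_k\le16q_i$. So Lemma 6 and regularity give $\mathbb E\Sigma_{k-1}\ge cks_k$. Since $s_i\le As_k$ for $i\le k$, (8) and the Marcinkiewicz–Zygmund inequality give
$$\|\Theta_k\|_j\le C_j\sqrt k\,s_k,\qquad\text{where }\Theta_k=\zeta_k-\Sigma_{k-1}+\mathbb E\Sigma_{k-1}.$$
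For $y>0$ and $j\ge p$ we have $((\Theta_k-y)^+)^p\le|\Theta_k|^jy^{p-j}$. Taking $y=\mathbb E\Sigma_{k-1}$,
$$\mathbb E\big((\zeta_k-\Sigma_{k-1})^+\big)^p\le C_{j,p}\,k^{p-j/2}s_k^p .$$
By (8) this also holds for $k=1$. Finally, $s_k\le Ck^{3\gamma}s(1/n)$ by (5) and regularity. Choose $j>2(p+3\gamma p+1)$ and sum over $k$ to obtain $\mathbb ER^p\le C_ps(1/n)^p$. ∎

### 3.3 Meeting the Deadline

The real agent agrees with the patient agent until line 4 ends. Let $\Lambda=|S-T-D_0|\le d$ be the difference between their final spends. We show that, with high probability, they differ only in a few very cheap purchases.

**LEMMA 10.** *For every continuous $\mathcal P$ there is a constant $x_0$ such that, for large $n$ and all integers $x\in[x_0,n^{1/5}]$,*
$$\Pr\Big(\Lambda>x\big[Q(x^4/n)-Q(e^{-x}/n)\big]\Big)\le C\exp(-cx^{1/3}).$$

PROOF. Call an event *likely* if it fails with probability at most $C\exp(-cx^{1/3})$. By Lemma 7, $\Gamma$ is likely. Let $\mathcal I=[Q(e^{-x}/n),Q(x^4/n)]$. For large $n$ this interval lies below $t$. It suffices to show that the following three events are likely.

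*1. Fewer than $x$ impressions are missing when line 4 ends.* Put $c_1=\min(1/8,\mathcal P(t))$. If $\mathcal P(\ell_i)<c_1q_i$, then block $i$ is usable and has $i+1$ prices below $Q(q_i/8)$. This has probability at most $(i/8)^{i+1}/(i+1)!\le e^{-i}$.

If instead $\mathcal P(\ell_i)\ge c_1q_i$, then step $i$ lasts more than $\lceil i^{1/3}/(c_1q_i)\rceil$ auctions with conditional probability at most $\exp(-i^{1/3})$. By (5), $1/q_i\le1+m/i^3$. By a union bound, it is likely that steps $K,\dots,x$ together last at most
$$C\big(K^{4/3}+nx^{-5/3}\big)$$
auctions. Since $K^{4/3}\le n^{8/9}$, this is less than $\lfloor wn/2\rfloor$ when $x_0$ and $n$ are large. On $\Gamma$ these steps therefore finish within line 4. As $x\le\sqrt d$, the condition in line 5 then holds.

*2. The patient agent pays prices in $\mathcal I$ in all steps $i<x$.* For such $i$, the number of prices in block $i$ below $Q(x^4/n)$ is binomial with mean at least $cx^2$. So it is likely that all these blocks are usable and have $h_i\le Q(x^4/n)$. By (6), the probability that block $i$ is usable and $\min(L_i,H_i)<Q(e^{-x}/n)$ is at most $2e^{-x}$. Sum over $i<x$.

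*3. The real agent buys all remaining impressions in line 5, at prices in $\mathcal I$.* Let $Y_{(j)}$ be the $j$th smallest recorded value. Since $cn\le m\le n$, Chernoff bounds make it likely that
$$Q\big(x^3/(2n)\big)\le Y_{(x^3)}\le Y_{(4x^3)}\le Q(x^4/n).$$
Let $J$ be the deterministic set of auctions at which the counter $r$ of line 5 lies in $[n/(2x^{3/2}),\,n/x^{3/2}]$. On $\Gamma$ these auctions come after line 4, provided $x_0$ is large. The ranks that line 5 uses in $J$ lie in $[x^3,4x^3]$.

The number of prices in $J$ below $Q(x^3/(2n))$ is binomial with mean at least $x^{3/2}/6$, so it is likely at least $x$. The agent wins each such auction for as long as it is still buying. Given event 1, it therefore finishes by the end of $J$.

Its bids in line 5 are nondecreasing, so it pays at most $Y_{(4x^3)}\le Q(x^4/n)$ for each of these impressions. Finally, the probability that any of the $n$ prices is below $Q(e^{-x}/n)$ is at most $e^{-x}$. ∎

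PROOF OF THEOREM 4(b) AND (c). We have $|S-T|\le|D_0|+\Lambda$, and Lemmas 8 and 9 bound $D_0$.

For (b), the bracket in Lemma 10 tends to $0$ for each fixed $x$, since both of its terms tend to $a$. Hence $\Lambda\to0$ in probability. The bracket is also at most $1$, and $\Lambda\le n$, so Lemma 10 gives $\sup_n\mathbb E\Lambda^2<\infty$. Therefore $\mathbb E\Lambda\to0$.

For (c), (7) bounds the bracket by $Cx^{4\gamma}s(1/n)$. Thus
$$\Pr\big(\Lambda/s(1/n)>Cx^{4\gamma+1}\big)\le C\exp(-cx^{1/3})\qquad(x_0\le x\le n^{1/5}).$$
Also $\Lambda/s(1/n)\le Cn^{1+\gamma}$ always. So every moment of $\Lambda/s(1/n)$ is bounded uniformly in $n$. ∎

An advertiser may prefer to treat the budget, rather than the quantity, as the hard constraint.

**COROLLARY 11.** *Under the assumptions of Theorem 4(c), for every $\epsilon\in(0,1]$ there is an agent that never spends more than $T$ and has the following property. For every $p\ge1$, with probability at least $1-C_p(s(1/n)/\epsilon)^p$, it wins exactly $d$ impressions and leaves at most $2\epsilon$ unspent.*

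PROOF. Replace $T$ by $T-\epsilon$ in line 12. This shifts $D_K$ by at most $1$, so the proof above gives $\|S-(T-\epsilon)\|_p\le C_ps(1/n)$. Now also cap every bid at the remaining budget. Whenever the uncapped agent spends at most $T$, the cap changes the outcome of no auction. Markov's inequality completes the proof. ∎

## 4. EXAMPLES

For regular distributions and strictly feasible targets, Theorems 3 and 4 show that the optimal expected error is $\Theta(s(1/n))$ in both exchanges. Regularity depends only on the order of magnitude of $s(q)$ as $q\to0$, so it is easy to check.

**Polynomial lower tails.** Suppose $\mathcal P(a+y)=\Theta(y^\kappa)$ as $y\downarrow0$, for some $\kappa>0$. Then $Q(q)-a=\Theta(q^{1/\kappa})$. For every $\theta\in(0,1)$,
$$\theta\,\big(Q(q)-Q(\theta q)\big)\le s(q)\le Q(q)-a .$$
Taking $\theta$ to be a small constant gives $s(q)=\Theta(q^{1/\kappa})$. So $\mathcal P$ is regular and the optimal error is $\Theta(n^{-1/\kappa})$. A density bounded above and below near $a$ gives $\Theta(1/n)$. The agent knows neither $a$ nor $\kappa$.

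**Log-normal prices.** Let the price be $e^{\nu+\sigma Z}$, with $Z$ standard normal, conditioned to be at most $1$. Then $Q(q)=e^{\nu+\sigma z}$ with $z=-\sqrt{2\log(1/q)}+o(1)$ as $q\to0$. Given $Z\le z$, the variable $|z|(z-Z)$ is asymptotically a unit exponential, so
$$s(q)=Q(q)\,\mathbb E\big[1-e^{-\sigma(z-Z)}\mid Z\le z\big]\sim\sigma Q(q)/|z| .$$
Hence $\mathcal P$ is regular, and the optimal error is
$$\Theta\Big(e^{-\sigma\sqrt{2\log n}}\big/\sqrt{\log n}\Big).$$

## 5. CONCLUSIONS

An agent that sees only its own payments can deliver the exact quantity while its total budget error tends to zero. For feasible targets this is possible precisely when they are strictly feasible. For regular distributions, knowing the distribution and observing every price would improve the error by only a constant factor.

The constants in Theorem 4(c) depend on the distribution and on the slack in the targets. We have not optimized them or tested the agent on exchange data. It remains open to describe the transition from $\Theta(\sqrt d)$ to $\Theta(s(1/n))$ when the slack shrinks with $n$, and to find the optimal rate for campaigns with $d=o(n)$.
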